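\documentclass{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tup}[1]{\langle #1\rangle}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Influence in Classification via Two-Point Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A classifier accepts some points and rejects others. How much did each feature matter? Datta, Datta, Procaccia and Zick showed that three axioms (dummy, symmetry and disjoint union) determine the answer up to scale. We give a short, self-contained proof of their theorem. Disjoint union reduces every dataset to datasets with two points, and on these the other two axioms leave only one number free. We also give a short proof of their result that the features of a linear classifier are ranked by the magnitudes of their weights.
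\end{abstract}

\section{Introduction}
An auditor who examines a lender may see which applications were approved, but not the rule that approved them. The clearest evidence that age played a role is a pair of applicants who differ in age alone, one approved and the other rejected. The auditor could score each feature by counting such pairs. Many other scores are conceivable, which raises a question: {\em why should this count be the measure of a feature's influence?}

The main theorem of \citet[Theorem~2.8]{ddpz} answers it: the multiples of this count are the only measures that satisfy the dummy, symmetry and disjoint union axioms. Their proof splits a dataset into lines, along which only one feature varies. A lemma on single-feature datasets shows that the contribution of a line depends only on its numbers $w$ and $l$ of accepted and rejected points. An induction then solves a functional equation in $w$ and $l$, the resulting sum of products is converted into the desired count, and the constants obtained for different features are compared.

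\paragraph{Our Contribution:} We prove the theorem by splitting the dataset directly into pairs of points, before making any use of symmetry (Section~\ref{sec:char}). In each pair, either the feature is a dummy, or the pair is a relabeling of one fixed dataset. The lines, the single-feature lemma, the functional equation and the conversion all become unnecessary, and a single constant appears from the outset. The proof covers both directions, partial datasets, and features with different numbers of states. It relies on no earlier result.

As a case study, we also simplify the proof of the ranking theorem for linear classifiers (Section~\ref{sec:linear}). Finally, we show that our conventions on state names and finiteness lose nothing (Section~\ref{sec:ext}). The main proof uses neither of these sections.

\subsection{Related Work}
The model, the axioms and the two theorems are due to \citet{ddpz}. Their proof is the closest to ours: it applies disjoint union and then the dummy axiom at the level of lines, and a two-point dataset is the base case of its induction. What we change is the decomposition and the order of the steps.

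\citet[Proposition~4.2]{davila} state a version of the characterization in the course of extending it to dependent features. We have not examined their proof, and our comparisons are with the original one. \citet{sliwinski} characterize influence on an individual point from different axioms; they too first determine their measure on two-point datasets.

Determining an additive value from elementary games goes back to \citet{shapley}. Counting pairs with different outcomes is the idea behind the index of \citet{banzhaf}, which was axiomatized by \citet{dubey} and \citet{lehrer}. Viewing these pairs as edges between accepted and rejected points is standard in the analysis of Boolean functions~\citep{odonnell}.

Section~\ref{sec:linear} combines two known ideas, both of which we derive in place. The first is an integral identity, the singleton case of \citet[Theorem~10]{marichal}. The second is the exchange of two coordinates, a familiar way of comparing weighted voters (see e.g.\ \citealp[Lemma~5.2]{bennett}).

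\section{Axiomatic Characterization}\label{sec:char}
We first recall the model. Fix a set of {\em features} $N=\{1,\dots,n\}$. Feature $i$ has a nonempty set $A_i$ of {\em states}, which we number $0,1,2,\dots$; the sets may have different sizes. (Section~\ref{sec:names} treats arbitrary state names.) A {\em profile} is an element $\vec a$ of $A=\prod_{i\in N}A_i$, and $(\vec a_{-i},b)$ denotes $\vec a$ with its $i$-th coordinate replaced by $b$. We write $\vec 0$ for the all-zero profile and $\vec e_i$ for $(\vec 0_{-i},1)$.

A {\em dataset} $\G=\tup{N,B,v}$ consists of a finite set $B\subseteq A$ with labels $v:B\to\{0,1\}$. Following \citet{ddpz}, we identify it with the pair $\tup{W,L}$ of its {\em winning} profiles $W=v^{-1}(1)$ and {\em losing} profiles $L=v^{-1}(0)$. An {\em influence measure} $\phi$ assigns a real number $\phi_i(\G)=\phi_i(W,L)$ to every feature $i$ and dataset $\G$.

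Datasets can be relabeled in two ways, with each profile keeping its value under $v$. A permutation $\tau$ of the states of one feature acts on that coordinate of every profile, giving $\tau\G$. A permutation $\sigma$ of $N$ moves coordinate $i$ to position $\sigma(i)$, giving $\sigma\G$. The latter also reorders the state sets, so the domain of $\phi$ includes the datasets over all reorderings of $A$.

\begin{definition}
The {\em symmetry} axiom (Sym) requires that $\phi_i(\tau\G)=\phi_i(\G)$ and $\phi_{\sigma(i)}(\sigma\G)=\phi_i(\G)$ for all $i$, $\G$, $\tau$ and $\sigma$.
\end{definition}

\begin{definition}
Feature $i$ is a {\em dummy} in $\G$ if any two profiles of $B$ that agree outside coordinate $i$ have the same label. The {\em dummy} axiom (D) requires that $\phi_i(\G)=0$ in this case.
\end{definition}

\begin{definition}
The {\em disjoint union} axiom (DU) requires that for all $i$ and all pairwise disjoint finite sets $Q,R,R'$ of profiles in the same product space,
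\begin{align*}
\phi_i(R\cup R',Q)&=\phi_i(R,Q)+\phi_i(R',Q),\\
\phi_i(Q,R\cup R')&=\phi_i(Q,R)+\phi_i(Q,R').
\end{align*}
\end{definition}

The measure to be characterized is
\begin{equation}\label{eq:chi}
\chi_i(\G)=\sum_{\vec a\in B}\ \sum_{b:\,(\vec a_{-i},b)\in B}|v(\vec a_{-i},b)-v(\vec a)|.
\end{equation}
Call $(\vec a,\vec a')\in W\times L$ an {\em $i$-swing} if $\vec a$ and $\vec a'$ differ only in coordinate $i$. The sum in~\eqref{eq:chi} counts each $i$-swing once from each end, and counts nothing else. Hence $\chi_i(\G)$ is twice the number of $i$-swings.

\begin{theorem}[\citealp{ddpz}]\label{thm:main}
The influence measures that satisfy (D), (Sym) and (DU) are exactly the measures $C\chi$ with $C\in\R$.
\end{theorem}
\begin{proof}
The number of $i$-swings is zero when $i$ is a dummy, and it is additive in each of $W$ and $L$. A relabeling $\tau$ maps $i$-swings bijectively to $i$-swings, and $\sigma$ maps them bijectively to $\sigma(i)$-swings. So every $C\chi$ satisfies the axioms.

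Conversely, let $\phi$ satisfy them. Using (DU) to split $W$ and then $L$ into single profiles, we get
\begin{equation}\label{eq:pairs}
\phi_i(W,L)=\sum_{(\vec a,\vec a')\in W\times L}\phi_i(\{\vec a\},\{\vec a'\});
\end{equation}
if $W$ or $L$ is empty, both sides are zero by (D).

If $(\vec a,\vec a')$ is not an $i$-swing, then $i$ is a dummy in $\tup{\{\vec a\},\{\vec a'\}}$, so its term is zero by (D).

If it is an $i$-swing, permute the states of each feature $j$ so that $a'_j$ becomes $0$. Since $a_i\ne a'_i$, we can choose the permutation for feature $i$ to send $a_i$ to $1$ as well. The pair is now $(\vec e_i,\vec 0)$, and exchanging features $i$ and $1$ turns it into $(\vec e_1,\vec 0)$. By (Sym), its term equals
$$c=\phi_1(\{\vec e_1\},\{\vec 0\}),$$
which depends on neither $i$ nor the dataset. (If every feature has a single state, there are no swings and we set $c=0$.)

Thus $\phi_i(W,L)$ is $c$ times the number of $i$-swings, that is, $\phi=\frac c2\chi$.
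\end{proof}

\section{Case Study: Ranking the Features of a Linear Classifier}\label{sec:linear}
We now turn to the continuous version of $\chi$. Given nonzero weights $w_1,\dots,w_n$ and a threshold $q$, let $v(\vec x)=1$ if $\vec w\cdot\vec x\ge q$, and $v(\vec x)=0$ otherwise. The influence of feature $i$ is
$$\chi_i=\E\,|v(\vec x_{-i},b)-v(\vec x)|,$$
where $\vec x\in[0,1]^n$ and $b\in[0,1]$ are uniform and independent.

\citet[Theorem~3.1]{ddpz} rank these influences by weight. Their proof, given in an appendix to the source of their paper, uses piecewise volume-preserving maps for positive weights and case-by-case integration for mixed signs. One symmetrization suffices. We make explicit a condition that the statement needs: if the separating hyperplane misses the open cube, then all influences are zero, whatever the weights.

\begin{theorem}[\citealp{ddpz}]\label{thm:linear}
Suppose that the hyperplane $\vec w\cdot\vec x=q$ meets $(0,1)^n$. Then $\chi_i\ge\chi_j$ holds exactly when $|w_i|\ge|w_j|$.
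\end{theorem}
\begin{proof}
Replacing $x_k$ by $1-x_k$ reverses the sign of $w_k$ and shifts $q$, while preserving the hypothesis and all influences. We may therefore take all weights to be positive. Then $v$ is nondecreasing in each coordinate, so
\begin{align*}
\chi_i&=\E\big[\sgn(x_i-b)\,(v(\vec x)-v(\vec x_{-i},b))\big]\\
&=2\,\E[\sgn(x_i-b)\,v(\vec x)]=2\,\E[(2x_i-1)\,v(\vec x)].
\end{align*}
The second equality exchanges $x_i$ and $b$ in the subtracted term, and the third averages over $b$. Let $\vec x'$ be $\vec x$ with coordinates $i$ and $j$ exchanged. As $\vec x'$ is also uniform,
\begin{equation}\label{eq:diff}
\chi_i-\chi_j=4\,\E[(x_i-x_j)\,v(\vec x)]=2\,\E\big[(x_i-x_j)(v(\vec x)-v(\vec x'))\big].
\end{equation}
We have $\vec w\cdot\vec x-\vec w\cdot\vec x'=(w_i-w_j)(x_i-x_j)$. So if $w_i\ge w_j$, the last integrand in~\eqref{eq:diff} is nonnegative, and $\chi_i\ge\chi_j$.

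For the converse it suffices to show that $w_i>w_j$ implies $\chi_i>\chi_j$. By hypothesis, $p=q/\sum_kw_k$ lies in $(0,1)$. For small $\varepsilon>0$, the point $\vec x=(p,\dots,p)+\varepsilon(\vec e_i-\vec e_j)$ lies in the open cube and satisfies $x_i>x_j$ and $\vec w\cdot\vec x>q>\vec w\cdot\vec x'$. These inequalities persist in a neighborhood of the point, and there the integrand is positive.
\end{proof}

\section{Extensions of the Characterization}\label{sec:ext}
In Section~\ref{sec:char} we numbered the states and took datasets to be finite. We now remove these two conventions.

\subsection{Arbitrary State Names}\label{sec:names}
If $\phi$ is defined for all choices of state sets, no convention is needed. Adding $0$ and $1$ to every state set leaves $\tup{W,L}$ unchanged, and the proof of Theorem~\ref{thm:main} applies as written.

Suppose instead that $\phi$ is defined only over the reorderings of one product $A$ of arbitrary nonempty sets. Then some identification between the states of different features is necessary, since otherwise a measure can recognize a feature by the names of its states. The original proof makes such an identification tacitly in its last step, where the constants found for $\G$ are applied to $\sigma\G$. The exact requirement is as follows. Let $H$ be the graph on the features with at least two states, in which distinct $i$ and $j$ are adjacent when $|A_i\cap A_j|\ge2$. For numbered states, or for a common state set, $H$ is complete.

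\begin{proposition}
On this domain, the statement of Theorem~\ref{thm:main} holds if and only if $H$ has at most one connected component.
\end{proposition}
\begin{proof}
The multiples of $\chi$ satisfy the axioms as before. Let $\phi$ satisfy them. State permutations carry any $i$-swing in $A$ to any other, so~\eqref{eq:pairs} and (D) give $\phi_i=C_i\chi_i$ over $A$ for some constant $C_i$. Suppose that $i$ and $j$ share two distinct states $s$ and $t$, and pick $\vec a\in A$ with $a_i=a_j=s$. Exchanging features $i$ and $j$ turns $(\vec a,(\vec a_{-i},t))$ into $(\vec a,(\vec a_{-j},t))$. Both pairs lie in $A$, so $C_i=C_j$. Features with one state have $\phi_i=\chi_i=0$. Hence, if $H$ has at most one component, a single constant works over $A$, and by (Sym) over its reorderings.

Otherwise, let $K$ be one of the components of $H$. Let $\phi_i(W,L)$ count the $i$-swings $(\vec a,\vec a')$ for which $\{a_i,a'_i\}\subseteq A_k$ for some $k\in K$. Over any reordering of $A$, this equals $\chi_i/2$ if position $i$ holds the state set of a feature in $K$, and zero otherwise. So $\phi$ satisfies the three axioms but is not a multiple of $\chi$.
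\end{proof}

\subsection{Infinite Datasets}
If infinite datasets are admitted and the axioms are imposed on them too, then $\phi_i(W,L)=C\chi_i(W,L)$ still holds whenever the sum~\eqref{eq:chi} is finite. Indeed, let $W_0\subseteq W$ and $L_0\subseteq L$ consist of the finitely many profiles that occur in $i$-swings. By (DU),
$$\phi_i(W,L)=\phi_i(W_0,L_0)+\phi_i(W_0,L\setminus L_0)+\phi_i(W\setminus W_0,L).$$
The last two terms vanish by (D), and the first is $C\chi_i(W_0,L_0)=C\chi_i(W,L)$.

\section{Conclusions and Future Work}
In our proof each axiom has one role. Disjoint union makes influence a sum over pairs of a winning and a losing profile, the dummy axiom discards the pairs that are not swings, and symmetry gives all swings the same weight.

This also locates a known weakness of $\chi$, which vanishes on sparse data in which no two profiles differ in just one feature~\citep{ddpz,sliwinski}. By~\eqref{eq:pairs}, a measure that keeps disjoint union can avoid this only by giving weight to pairs that differ in several features. It would be interesting to find a natural weakening of the dummy axiom that determines those weights.

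\end{document}
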